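\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}[definition]{Assumption}

\newcommand{\C}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\CS}{\mathcal{CS}}
\newcommand{\lone}[1]{\|#1\|_{\ell^1}}
\newcommand{\ltwo}[1]{\|#1\|_{\ell^2}}
\newcommand{\snm}[1]{\|#1\|_{\star}}
\newcommand{\bnm}[1]{\|#1\|_{\mathrm{b}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\clip}{clip}

\title{Stable and accurate neural networks of cube-root depth\\
for analysis-sparse inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

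\begin{document}
\maketitle

\begin{abstract}
Unrolling an optimization algorithm is a standard way to obtain neural networks for inverse problems with provable accuracy and stability. For signals that are approximately $s$-sparse under a frame with $M$ elements, Neyra-Nesterenko and Adcock showed that the robust null space property yields networks of linear width that gain $k$ digits in $O(k\sqrt{M/s})$ layers. We reduce the depth to $O(k\min\{M^{1/3},\sqrt{M/s}\})$. The width stays linear, the rows of the measurement matrix need not be orthogonal, and the noise level need not be known. The networks unroll a Douglas--Rachford iteration that enlarges the step size of a few adaptively chosen coordinates. At fixed accuracy we prove a matching lower bound, up to constants, for all deterministic methods that access the matrix through matrix-vector products. We also show that polynomial width removes the dependence on $k$ altogether: one network with $O(s\log^3M+M^{1/3}\log M)$ layers attains the compressed sensing error bound for every signal and every noise vector, with no optimization error.
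\end{abstract}

\section{Introduction}

Many imaging and sensing tasks reduce, after discretization, to a problem of the form
\begin{equation}\label{eq:problem}
\text{estimate $x\in\C^N$ from the data $y=Ax+e\in\C^m$.}
\end{equation}
The matrix $A\in\C^{m\times N}$ is known, the noise $e$ is not, and usually $m<N$. A model for $x$ is therefore needed. This paper concerns the \emph{analysis-sparse} model, in which $W^*x$ is close to an $s$-sparse vector for a given frame $W\in\C^{N\times M}$.

\subsection{Deep neural networks with recovery guarantees}

Networks trained to solve \eqref{eq:problem} can be unstable \cite{antun}. This has prompted a search for explicit networks that provably match the performance of $\ell^1$-minimization. Colbrook, Antun and Hansen \cite{cah} obtained such networks by unrolling a restarted primal-dual iteration. Neyra-Nesterenko and Adcock \cite{nestanets} treated general frames by unrolling a restarted form of NESTA. They assume that $(A,W)$ has the robust Null Space Property (rNSP) and that $AA^*$ is a multiple of the identity. Their networks, called NESTANets, have width $O(M)$ and depth $O(k\sqrt{M/s})$. They recover signals in the unit ball up to the compressed sensing error plus a term that is exponentially small in $k$.

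\subsection{The cost in depth}

Related work has widened the scope of this result. WARPd \cite{warpd} allows a general matrix $A$, at a cost depending on its norm, and has a noise-blind variant. The restart scheme of \cite{acn} does not need the constants of the problem. Under the rNSP alone, however, the iteration counts still contain the factors $\sqrt{M/s}$ and $k$. The first factor grows as the signals become sparser, and reaches $\sqrt M$ when $s$ is bounded. The second means that no single network is guaranteed to recover all sparse signals exactly.

Smaller depths are known in other settings. Under a restricted isometry property, which is a stronger hypothesis, thresholding algorithms converge at a dimension-free rate \cite{foucart} and orthogonal matching pursuit needs only $O(s)$ steps \cite{zhang}. For sparse vectors, two hidden layers suffice if the width is unrestricted \cite{bhk}.

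\subsection{Contributions and related work}

We therefore ask: \emph{under the rNSP alone, are the factors $\sqrt{M/s}$ and $k$ necessary?} Let
\begin{equation}\label{eq:D}
D=\min\big\{M^{1/3},\sqrt{M/s}\big\}.
\end{equation}
First, we construct networks of width $O(M)$ and depth $O(kD)$. This improves the main theorem of \cite{nestanets} by a polynomial factor when $s\ll M^{1/3}$. Second, we construct a network of polynomial width and depth $O(s\log^3M+D\log M)$ that has no optimization error. Third, we show that every deterministic method needs $\Omega(D)$ products with $A$ and $A^*$ to reach a fixed accuracy.

The exponent $1/3$ has a history in optimization. Starting with \cite{ckmst}, it was shown that $\ell^1$ problems with $M$ variables can be solved to constant relative accuracy using about $M^{1/3}$ weighted least-squares problems \cite{cmmp,ev}. Each of these has a new matrix that depends on the data, so it cannot be stored in the weights of a layer. Closest to our first result is the work of Karmarkar, O'Carroll and Sidford \cite{kos}. They solve $\ell^2$--$\ell^1$ matrix games to accuracy $\varepsilon$ with $\varepsilon^{-2/3}$ matrix-vector products, up to logarithms, by learning a low-rank model of the matrix during the run. They later gave a randomized parallel method for the maximum-margin problem \cite{kos2}. The accuracy relevant here is $\varepsilon\approx M^{-1/2}$, so these papers already point to the exponent $1/3$. We use a different algorithm. It is deterministic, loses no logarithms, and each of its iterations fits into a constant number of layers of linear width.

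Our lower bound uses the resisting-oracle technique of Nemirovsky \cite{nem}. Kornowski and Shamir \cite{ks} used this technique, with a similar chain of vectors, to prove an $\varepsilon^{-2/3}$ lower bound for matrix games up to logarithms. The new point is a hard instance that satisfies all the hypotheses of \cite{nestanets}.

Several other ingredients are borrowed. The basic iteration is Douglas--Rachford splitting \cite{lm}, applied to the square-root LASSO \cite{bcw}. The link between null space properties and restarts comes from \cite{rba,cah}, and our restart loop is that of \cite[Alg.~1]{acn}. The second construction combines a monotone reweighting rule and energy argument in the style of Ene and Vladu \cite{ev} with the removal of detected coefficients from the penalty, as in \cite{wy}. To our knowledge, the step-size rule of Section~\ref{sec:DR} and the accuracy-independent iteration count of Section~\ref{sec:skip} are new.

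\subsection{Outline}

Section~\ref{sec:results} states the results. Section~\ref{sec:DR} analyzes the splitting algorithm and its restarts, and Section~\ref{sec:skip} analyzes the reweighting algorithm. Both are turned into networks in Section~\ref{sec:unroll}. The main theorems are proved in Section~\ref{sec:final}, and Section~\ref{sec:concl} lists open problems.

\section{Results and discussion}\label{sec:results}

\subsection{Main results: shallower networks for analysis-sparse models}

Write $[M]=\{1,\dots,M\}$. For $S\subseteq[M]$, the vector $z_S$ agrees with $z$ on $S$ and vanishes elsewhere. Set $\sigma_s(z)_{\ell^1}=\min_{|S|\le s}\lone{z_{S^c}}$.

\begin{definition}
The pair $(A,W)$ has the \emph{rNSP} of order $s$ with constants $0<\rho<1$ and $\gamma>0$ if
\[
\ltwo{(W^*v)_S}\le\frac{\rho}{\sqrt s}\lone{(W^*v)_{S^c}}+\gamma\ltwo{Av}
\qquad\text{whenever } v\in\C^N,\ |S|\le s.
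\]
\end{definition}

\begin{assumption}\label{ass}
We have $m\le N\le M$, $M\ge2$ and $s\in[M]$. The pair $(A,W)$ has the rNSP of order $s$ with constants $\rho,\gamma$, and $\ltwo{v}^2\le\ltwo{W^*v}^2\le\beta\ltwo{v}^2$ for all $v\in\C^N$.
\end{assumption}

Throughout, $D$ is given by \eqref{eq:D} and
\[
\kappa=\frac{4}{1-\rho},\qquad
\CS(x,e)=\frac{\sigma_s(W^*x)_{\ell^1}}{\sqrt s}+\gamma\ltwo{e}.
\]
The letter $C$ denotes absolute constants, and $C_\rho$ denotes constants depending on $\rho$ only. Our networks belong to the class used in \cite{nestanets}, which is recalled in Section~\ref{sec:class}.

\begin{theorem}[Linear width and cube-root depth]\label{thm:main}
Under Assumption~\ref{ass}, for every integer $k\ge1$ one can construct a network $\cN:\C^m\to\C^N$ such that
\[
\ltwo{x-\cN(Ax+e)}\le6\kappa\cdot\CS(x,e)+2^{-k}
\qquad\text{for all $\ltwo{x}\le1$ and $e\in\C^m$.}
\]
Its width is at most $CM$, and it has at most
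\[
C\kappa\cdot\min\big\{M^{1/3},\sqrt{M/s}\big\}\cdot\big(k+\log(\kappa\beta)\big)
\]
layers.
\end{theorem}

\begin{theorem}[Depth independent of the accuracy]\label{thm:exact}
Under Assumption~\ref{ass}, one can construct a network $\cN:\C^m\to\C^N$ such that
\[
\ltwo{x-\cN(Ax+e)}\le10\kappa^2\cdot\CS(x,e)
\qquad\text{for all $x\in\C^N$ and $e\in\C^m$.}
\]
Its width is at most $C(M^2+N^4)$, and it has at most $C_\rho(s\log^3M+D\log M)$ layers.
\end{theorem}

A \emph{$Q$-product method} is a deterministic procedure that receives $y$, the dimensions and the constants of the problem. It then evaluates at most $Q$ products of $A$ or $A^*$ with adaptively chosen vectors and returns an estimate of $x$. Its other computations are unrestricted.

\begin{theorem}[The factor $D$ is optimal]\label{thm:lower}
Let $0<\rho<1$ and $0<\chi\le1$. There is $c=c(\rho,\chi)>0$ with the following property. Let $N=M$, $W=I$, $s\in[M]$, and let $Q$ be an integer with $1\le Q\le cD$. Put $m=M-5Q-2$. For every $Q$-product method there are $A\in\C^{m\times M}$ and $x\in\C^M$ such that:
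\begin{enumerate}
\item[(i)] $AA^*=(4M/s)I$, and $(A,I)$ has the rNSP of order $s$ with constants $\rho$ and $\gamma=1$;
\item[(ii)] $\ltwo{x}\le1$ and $\CS(x,0)\le\chi$;
\item[(iii)] the output of the method on $y=Ax$ is at $\ell^2$-distance at least $1/2$ from $x$.
\end{enumerate}
\end{theorem}

\subsection{Discussion}

First, Theorem~\ref{thm:main} gives the error bound of the main theorem of \cite{nestanets}. The class considered there consists of pairs with $\ltwo{x}\le1$, $\ltwo{e}\le\eta$ and $\sigma_s(W^*x)_{\ell^1}/\sqrt s+\eta\le\chi$. On this class $\CS(x,e)\le\max\{1,\gamma\}\chi$. Replacing $k$ by $\lceil k\log_2(1/r)\rceil$ yields an error $c_1\chi+r^k$. Our network does not depend on $\eta$ or $\chi$, and we make no assumption on $AA^*$. The depth is independent of $\gamma$ and $\|A\|$, and only logarithmic in $\beta$.

Second, the network of Theorem~\ref{thm:main} involves $A$ and $W$ only through a bounded number of products per iteration with $A$, $W$, their adjoints, and the inverse of the fixed matrix
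\begin{equation}\label{eq:H}
H=\lambda^2A^*A+\mu^{-1}WW^*,\qquad \lambda=2\gamma\sqrt s,\quad\mu=D/M.
\end{equation}
In the main example of \cite{nestanets}, Fourier imaging with wavelets plus a periodic gradient, the discrete Fourier transform diagonalizes $H$. If $W=I$ and $AA^*=\nu I$, then
\[
H^{-1}=\mu\Big(I-\frac{\lambda^2\mu}{1+\lambda^2\mu\nu}A^*A\Big).
\]
Take $k=2$ and $\chi=1/(30\kappa)$. On the instances in Theorem~\ref{thm:lower}, the network is then a method with at most $C_\rho D$ products and error below $1/2$. Hence the optimal number of products at this accuracy has order exactly $D$. In this sense, the factor $\sqrt{M/s}$ of \cite{nestanets} is optimal precisely when $s\gtrsim M^{1/3}$. Theorem~\ref{thm:lower} says nothing about networks whose weights are arbitrary functions of $A$.

Third, Theorem~\ref{thm:exact} applies to every $s$, needs no bound on $\ltwo{x}$, and gives exact recovery when $W^*x$ is $s$-sparse and $e=0$. For $s\le M^{1/3}$, its total depth is within logarithmic factors of the depth that Theorem~\ref{thm:main} spends on a single digit.

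Finally, these gains have a price. The width in Theorem~\ref{thm:main} exceeds the bound $3N+M$ of \cite{nestanets} by an absolute factor. One of our activations is a step function, so the networks need not be continuous. They are stable in the sense of \cite{nestanets}: the error bound grows linearly with the perturbation of the data, here for perturbations of any size. Theorem~\ref{thm:exact} uses a much larger width and exact division, and should be read as a result on expressivity.

\section{Restarted Douglas--Rachford algorithm with promotions}\label{sec:DR}

In this section and the next, Assumption~\ref{ass} holds and $y=Ax+e$ is fixed. Let $S$ index $s$ largest entries of $W^*x$, let $\lambda$ and $\mu\le1$ be as in \eqref{eq:H}, and set
\[
\zeta=\sigma_s(W^*x)_{\ell^1}+\lambda\ltwo{e},\qquad
\snm{v}=\max\big\{\lone{W^*v},\sqrt s\,\ltwo{W^*v}\big\}.
\]
Note that
\begin{equation}\label{eq:convert}
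\zeta\le2\sqrt s\cdot\CS(x,e),\qquad \ltwo{v}\le\snm{v}/\sqrt s.
\end{equation}
For $F\subseteq[M]$ define
\[
f_F(x')=\lone{(W^*x')_{F^c}}+\lambda\ltwo{Ax'-y}.
\]
The function $f=f_\emptyset$ is the square-root LASSO objective. It is coercive, and we fix a minimizer $\hat x$. The next lemma is standard for $F=\emptyset$. Other sets $F$ are needed in Section~\ref{sec:skip}.

\begin{lemma}[Approximate sharpness]\label{lem:sharp}
If $|F\setminus S|\le s/\kappa^2$, then every $x'\in\C^N$ satisfies
\[
\max\big\{\snm{x'-x},\ \lambda\ltwo{A(x'-x)}\big\}\le\kappa\big(f_F(x')-f_F(x)+2\zeta\big).
\]
\end{lemma}

\begin{proof}
Put $v=x'-x$, $u=W^*v$, $a=\lone{u_{S^c}}$ and $a'=\gamma\sqrt s\ltwo{Av}$. The rNSP gives $\lone{u_S}\le\rho a+a'$, so $\lone{u}\le2(a+a')$. Let $S'$ index $s$ largest entries of $u$. Since $\lone{u_{S'^c}}\le a$, the rNSP also gives $\sqrt s\ltwo{u_{S'}}\le a+a'$. Moreover,
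\[
s\ltwo{u_{S'^c}}^2\le\lone{u_{S'}}\lone{u_{S'^c}}\le\tfrac14\lone{u}^2\le(a+a')^2.
\]
As $\lambda\ltwo{Av}=2a'$, the left-hand side of the claim is at most $2(a+a')$. In particular, $\lone{u_{F\setminus S}}\le\sqrt s\ltwo{u}/\kappa\le2(a+a')/\kappa$. The triangle inequality now gives
\begin{align*}
f_F(x')-f_F(x)+2\zeta
&\ge\lone{u_{S^c\setminus F}}-\lone{u_{S\setminus F}}+2a'\\
&\ge a-\lone{u_{F\setminus S}}-(\rho a+a')+2a'\\
&\ge\Big(1-\rho-\frac2\kappa\Big)(a+a')=\frac{2(a+a')}{\kappa}.\qedhere
\end{align*}
\end{proof}

We regard $z\in\C^m\times\C^M$ as a list of blocks $z_0\in\C^m$ and $z_1,\dots,z_M\in\C$. Let $|z_i|$ be the Euclidean norm of a block, and let $\ip{\cdot}{\cdot}$ be the real part of the usual inner product. Define
\[
\bnm{z}=\sum_{i=0}^M|z_i|,\qquad
\clip(z)_i=\frac{z_i}{\max\{1,|z_i|\}},\qquad
B=\begin{pmatrix}\lambda A\\W^*\end{pmatrix},\qquad
b=\begin{pmatrix}\lambda y\\0\end{pmatrix}.
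\]
Then $f(x')=\bnm{Bx'-b}$. For $F\subseteq[M]$, let $T=T_F$ be the diagonal operator that multiplies block $i$ by the step size
\[
t_i=\begin{cases}1,&i\in F\cup\{0\},\\ \mu,&\text{otherwise,}\end{cases}
\]
and write $\|z\|_T^2=\ip{z}{Tz}$.

Algorithm~\ref{alg:DR} is a relaxed Douglas--Rachford iteration with these step sizes. A small step size is suitable for a coordinate that has little distance to travel. When a coordinate has moved far, we \emph{promote} it to step size $1$. The point of the analysis is that only $O(D)$ promotions occur. The matrix inverted in the algorithm is therefore always a low-rank modification of $H$.

\begin{algorithm}[t]
\caption{Douglas--Rachford with promotions}\label{alg:DR}
\begin{algorithmic}[1]
\Require Data $y$, initial estimate $x^0$, radius $R>0$, number of iterations $n$
\State $z^0\gets(0,W^*x^0)$, \ $F\gets\emptyset$, \ $\omega\gets0$, \ $\bar x\gets0$, \ $\Theta\gets0$
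\For{$j=1,\dots,n$}
\If{$\sqrt\mu\,|\omega_i|\ge4$ for some $i\in[M]\setminus F$}\Comment{promotion}
\State For the least such $i$, set $F\gets F\cup\{i\}$ and $\omega_i\gets0$
\Else\Comment{splitting step, with $T=T_F$}
\State $\xi\gets z^0+RT\omega$, \ $g\gets\clip(T^{-1}\xi/R)$, \ $u\gets\xi-RTg$
\State $x_j\gets(B^*T^{-1}B)^{-1}B^*T^{-1}(b+u-RTg)$
\State $\Delta\gets T^{-1}(Bx_j-b-u)/R$, \ $\theta\gets1/\max\{1,\|\Delta\|_T\}$
\State $\omega\gets\omega+\theta\Delta$, \ $\bar x\gets\bar x+\theta x_j$, \ $\Theta\gets\Theta+\theta$
\EndIf
\EndFor
\State \Return $\tilde x=\bar x/\max\{1,\Theta\}$
\end{algorithmic}
\end{algorithm}

\subsection{Error bound}

\begin{theorem}[Error bound for the objective function]\label{thm:inner}
Suppose that
\begin{equation}\label{eq:radius}
\snm{\hat x-x^0}+\lambda\ltwo{A\hat x-y}\le R.
\end{equation}
Then Algorithm~\ref{alg:DR} makes at most $6D$ promotions. If $n\ge18D+1$, its output satisfies
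\[
f(\tilde x)-f(\hat x)\le\frac{9DR}{n-18D}.
\]
\end{theorem}

\begin{proof}
Let $\hat z=B\hat x-b$ and $w=(\hat z-z^0)/R$. By \eqref{eq:radius},
\begin{equation}\label{eq:w}
\sum_{i=0}^M|w_i|\le1,\qquad\sum_{i=1}^M|w_i|^2\le\frac1s.
\end{equation}

\emph{Step 1: one splitting step.} We have $|g_i|\le1$. Also, $u_i$ is a nonnegative multiple of $g_i$, and it vanishes unless $|g_i|=1$. Hence $\bnm{u}-f(\hat x)\le\ip{g}{u-\hat z}$. Put $h=g+\Delta$. The definition of $x_j$ says that $B^*h=0$. Since $u+RT\Delta-\hat z=B(x_j-\hat x)$, it follows that $\ip{h}{u-\hat z}=-\ip{\Delta}{RTh}$. Therefore
\[
\ip{g}{u-\hat z}=-\ip{\Delta}{RTh+u-\hat z}
=-\ip{\Delta}{RT\Delta+\xi-\hat z}
=-R\|\Delta\|_T^2-R\ip{\Delta}{T\omega-w}.
\]
Define $\Psi_T(\omega)=\frac12\|\omega\|_T^2-\ip{\omega}{w}$. Multiplying by $\theta/R$ and using $\theta^2\le\theta$, we obtain
\begin{equation}\label{eq:onestep}
\frac\theta R\big(\bnm{u}-f(\hat x)\big)+\frac\theta2\|\Delta\|_T^2
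\le\Psi_T(\omega)-\Psi_T(\omega+\theta\Delta).
\end{equation}
Call the step \emph{short} if $\theta<1$. In that case $\theta\|\Delta\|_T^2=\|\Delta\|_T>1$. Let $n_{\mathrm s}$ be the number of short steps and $n_{\mathrm p}$ the number of promotions.

\emph{Step 2: summation.} We divide the history of each block into periods. Every $i\in[M]$ starts in a \emph{light} period, with step size $\mu$. If $i$ is promoted, this is followed by a \emph{heavy} period, with step size $1$. Block $0$ has a single heavy period. Each period begins with $\omega_i=0$. For a given period, let $i$ be its block, $t$ its step size, and $\varpi$ the last value of $\omega_i$ in it, before any reset.

The right-hand side of \eqref{eq:onestep} is a sum over blocks, and it telescopes within each period. Its sum over all splitting steps is
\[
\sum_{\text{periods}}\Big(\ip{\varpi}{w_i}-\frac t2|\varpi|^2\Big).
\]
The first iteration is a splitting step, so $\Theta>0$ at the end of the run. Moreover,
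\[
B\bar x-\Theta b=\sum_{\text{steps}}\theta u+R\sum_{\text{steps}}\theta T\Delta,
\qquad
\Big\|\sum_{\text{steps}}\theta T\Delta\Big\|_{\mathrm b}\le\sum_{\text{periods}}t|\varpi|,
\]
by the same telescoping. Combining these facts gives
\begin{equation}\label{eq:sum}
\frac\Theta R\big(f(\bar x/\Theta)-f(\hat x)\big)+\frac{n_{\mathrm s}}2
\le\sum_{\text{periods}}\Big(|\varpi||w_i|+t|\varpi|-\frac t2|\varpi|^2\Big).
\end{equation}

\emph{Step 3: heavy periods.} Maximizing over $|\varpi|$ shows that a heavy period contributes at most $\frac12(1+|w_i|)^2\le\frac12+\frac32|w_i|$. There are $n_{\mathrm p}+1$ of them, on distinct blocks. Their total is at most $n_{\mathrm p}/2+2$.

\emph{Step 4: light periods.} Let $a_i=\sqrt\mu|\varpi|$ for the light period of $i\in[M]$. Each splitting step in this period starts with $\sqrt\mu|\omega_i|<4$, and it changes $\sqrt\mu\,\omega_i$ by at most $\theta\|\Delta\|_T\le1$. Thus $a_i\le5$. If $i$ is promoted, then $a_i\ge4$. Since $\sqrt\mu\,a_i\le2\mu+a_i^2/8$, the period contributes
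\[
\frac{a_i|w_i|}{\sqrt\mu}+\sqrt\mu\,a_i-\frac{a_i^2}2
\le\Big(\frac{a_i|w_i|}{\sqrt\mu}-\frac{a_i^2}4\Big)+2\mu-\frac{a_i^2}8.
\]
The bracket is at most $5|w_i|/\sqrt\mu$, and also at most $|w_i|^2/\mu$. By \eqref{eq:w}, the brackets sum to at most $\min\{5/\sqrt\mu,1/(\mu s)\}$. This is at most $5D$, because $1/\sqrt\mu=D$ if $D=M^{1/3}$, while $1/(\mu s)=D$ if $D=\sqrt{M/s}$. As $M\mu=D$, the light periods contribute at most $7D-2n_{\mathrm p}$.

\emph{Step 5: conclusion.} Since $D\ge1$, inequality \eqref{eq:sum} becomes
\[
\frac\Theta R\big(f(\bar x/\Theta)-f(\hat x)\big)+\frac{n_{\mathrm s}}2+\frac{3n_{\mathrm p}}2\le9D.
\]
All three terms on the left are nonnegative. Hence $n_{\mathrm p}\le6D$ and $n_{\mathrm p}+n_{\mathrm s}\le18D$. Every other iteration has $\theta=1$, so $\Theta\ge n-18D$. If $n\ge18D+1$, then $\tilde x=\bar x/\Theta$ and the bound follows.
\end{proof}

\subsection{The restart scheme}

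\begin{algorithm}[t]
\caption{Restarted Douglas--Rachford with promotions}\label{alg:restart}
\begin{algorithmic}[1]
\Require Data $y$, initial estimate $x_0^\star$, tolerance $\epsilon_0>0$, number of restarts $K\ge1$
\For{$l=1,\dots,K$}
\State Compute $\tilde x$ by Algorithm~\ref{alg:DR} with $x^0=x_{l-1}^\star$, $R=8\kappa\epsilon_{l-1}$ and $n=\lceil150\kappa D\rceil$
\State Set $x_l^\star\gets\tilde x$ if $f(\tilde x)\le f(x_{l-1}^\star)$, and $x_l^\star\gets x_{l-1}^\star$ otherwise
\State $\epsilon_l\gets\epsilon_{l-1}/2$
\EndFor
\State \Return $x_K^\star$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Error bound for the restarts]\label{thm:restart}
Suppose that $\epsilon_0\ge\zeta$ and $\snm{x-x_0^\star}\le\kappa(\epsilon_0+2\zeta)$. Then the output of Algorithm~\ref{alg:restart} satisfies
\[
\snm{x-x_K^\star}\le\kappa\big(2^{-K}\epsilon_0+3\zeta\big).
\]
This remains true if $\tilde x$ is replaced by an arbitrary vector in every call of Algorithm~\ref{alg:DR} that makes more than $6D$ promotions.
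\end{theorem}

\begin{proof}
Since $f(\hat x)\le f(x)$, Lemma~\ref{lem:sharp} gives $\snm{\hat x-x}\le2\kappa\zeta$ and $\lambda\ltwo{A\hat x-y}\le(2\kappa+1)\zeta$. Suppose that $\epsilon_{l-1}\ge\zeta$ and $\snm{x-x_{l-1}^\star}\le\kappa(\epsilon_{l-1}+2\zeta)$. In the $l$th call, the left-hand side of \eqref{eq:radius} is then at most $\kappa(\epsilon_{l-1}+7\zeta)\le R$. So Theorem~\ref{thm:inner} applies, and this call makes at most $6D$ promotions. As $\kappa\ge4$, we have $n-18D\ge144\kappa D$, and therefore $f(x_l^\star)-f(\hat x)\le\epsilon_l$. Lemma~\ref{lem:sharp} now gives $\snm{x-x_l^\star}\le\kappa(\epsilon_l+2\zeta)$.

This induction continues until $l=K$ or $\epsilon_l<\zeta$. The values $f(x_l^\star)$ never increase, whatever the later calls return. Hence $f(x_K^\star)-f(\hat x)\le\max\{\epsilon_K,\zeta\}$, and one more use of Lemma~\ref{lem:sharp} finishes the proof.
\end{proof}

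\section{A reweighting algorithm that skips scales}\label{sec:skip}

Algorithm~\ref{alg:restart} visits every dyadic scale between $\epsilon_0$ and $\zeta$. We now show how to come within a factor $M^{C_\rho}$ of $\zeta$ at a cost that does not depend on the number of scales. Progress is measured by the computable quantity
\[
\res(x')=\sigma_s(W^*x')_{\ell^1}+\lambda\ltwo{Ax'-y},
\]
which satisfies $\res(x)=\zeta$.

\begin{lemma}\label{lem:res}
Let $x'\in\C^N$ and $|F\setminus S|\le s/\kappa^2$. Then
\begin{gather}
\max\big\{\snm{x'-x},\ \lambda\ltwo{A(x'-x)}\big\}\le2\kappa\max\{\res(x'),\zeta\},\label{eq:res1}\\
\res(x')\le2\kappa\big(f_F(x')-f_F(x)\big)+5\kappa\zeta.\label{eq:res2}
\end{gather}
\end{lemma}

\begin{proof}
If $f(x')\le f(x)$, then \eqref{eq:res1} follows from Lemma~\ref{lem:sharp}. Otherwise we apply that lemma with $x'$ as the signal and $y-Ax'$ as the noise. For \eqref{eq:res2}, combine Lemma~\ref{lem:sharp} with the inequality $\res(x')\le\zeta+\lone{W^*(x'-x)}+\lambda\ltwo{A(x'-x)}$.
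\end{proof}

Set
\[
\alpha=\frac1{40\kappa^4},\qquad
\Lambda_0=(M+1)^{1+1/\alpha},\qquad
\Lambda=\frac{(M+1)\sqrt{\Lambda_0}}{\alpha}.
\]
Both $\log\Lambda_0$ and $\log\Lambda$ are at most $C_\rho\log M$.

\begin{algorithm}[t]
\caption{Reweighted least squares with freed coordinates}\label{alg:skip}
\begin{algorithmic}[1]
\Require Data $y$, number of iterations $n$
\State $x^\circ\gets0$, and $d_i\gets1$ for $i=0,\dots,M$
\For{$j=1,\dots,n$}
\State $R\gets\res(x^\circ)$, \ $F\gets\{i\in[M]:|(W^*x^\circ)_i|>3\kappa^3R/s\}$, \ $\mathcal I\gets\{0,\dots,M\}\setminus F$
\State Let $x'$ minimize $\sum_{i\in\mathcal I}|(Bx'-b)_i|^2/d_i$, and let $\cE$ be the minimum value
\If{$\res(x')\le R/2$}\Comment{accept}
\State $x^\circ\gets x'$, and $d_i\gets1$ for all $i$
\Else\Comment{reject}
\State $\Sigma\gets\sum_{i\in\mathcal I}d_i$, and $g_i\gets\sqrt{\Sigma/\cE}\;|(Bx'-b)_i|/d_i$ for $i\in\mathcal I$
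\State $d_i\gets d_i\max\{1,g_i^2/(1+\alpha)\}$ for $i\in\mathcal I$
\EndIf
\EndFor
\State \Return $x^\circ$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Number of least-squares problems]\label{thm:skip}
Every iteration of Algorithm~\ref{alg:skip} in which $R>\Lambda\zeta$ is well defined and has a unique minimizer $x'$. There are at most $C_\rho s\log^2M$ such iterations.
\end{theorem}

\begin{proof}
A \emph{stage} is a maximal run of iterations that use the same $x^\circ$, and thus the same $R$ and $F$. It ends with an acceptance. Consider a stage with $R>\Lambda\zeta$. Write $z=Bx-b$, $\Gamma=f_F(x)=\sum_{i\in\mathcal I}|z_i|$ and $\Sigma=\sum_{i\in\mathcal I}d_i$.

\emph{Step 1: the freed set.} By \eqref{eq:res1}, $\lone{W^*(x^\circ-x)}\le2\kappa R$. Hence $\lone{(W^*x^\circ)_{S^c}}\le3\kappa R$, and so $|F\setminus S|\le s/\kappa^2$. Also,
\begin{equation}\label{eq:Gamma}
\Gamma\le\zeta+3\kappa^3R+2\kappa R\le4\kappa^3R.
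\end{equation}
Suppose that $(Bv)_i=0$ for all $i\in\mathcal I$. Then $f_F(x+tv)=f_F(x)$ for all $t$, and Lemma~\ref{lem:sharp} forces $v=0$. Thus the least-squares problem has a unique solution.

If $f_F(x')\le(1+\alpha)\Gamma+\alpha R$, then \eqref{eq:res2} and \eqref{eq:Gamma} give $\res(x')\le10\kappa^4\alpha R+5\kappa\zeta\le R/2$. By the Cauchy--Schwarz inequality, every rejected iteration therefore satisfies
\begin{equation}\label{eq:reject}
\sqrt{\cE\Sigma}\ge f_F(x')>(1+\alpha)\Gamma+\alpha R.
\end{equation}
In particular $\cE>0$, so the update is well defined.

\emph{Step 2: the weights stay bounded.} Consider a rejected iteration. Let $r=Bx'-b$, and let $d_i'$, $\Sigma'$, $\cE'$ be the values after the update. If $d_i'>d_i$, then $|r_i|^2/(d_id_i')=(1+\alpha)\cE/\Sigma$. Writing $\Sigma'=(1+a)\Sigma$, we get
\[
\cE'\le\sum_{i\in\mathcal I}\frac{|r_i|^2}{d_i'}
=\cE-\sum_{i\in\mathcal I}(d_i'-d_i)\frac{|r_i|^2}{d_id_i'}
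=\cE\big(1-(1+\alpha)a\big)\le\frac{\cE}{(1+a)^{1+\alpha}}.
\]
So $\cE\Sigma^{1+\alpha}$ does not increase during the stage. Its initial value is at most $\Gamma^2(M+1)^{1+\alpha}$. Together with \eqref{eq:reject}, this shows that $\Sigma\le\Lambda_0$ in every rejected iteration. Since $\sum_{i\in\mathcal I}d_ig_i^2=\Sigma$ and $d_i\ge1$, we also have $g_i\le\sqrt{\Lambda_0}$.

\emph{Step 3: the length of the stage.} Let $J=\{i\in S\setminus F:|z_i|\ge R/\Lambda\}$. The normal equations give $\cE=\sum_{i\in\mathcal I}\ip{r_i}{z_i}/d_i$. In a rejected iteration it follows that
\[
\sum_{i\in\mathcal I}g_i|z_i|\ge\sqrt{\cE\Sigma}>(1+\alpha)\Gamma+\alpha R.
\]
The indices outside $J$ contribute at most $\sqrt{\Lambda_0}\,(\zeta+sR/\Lambda)\le\alpha R$ to this sum. Hence some $i\in J$ has $g_i>1+\alpha$, and its weight is multiplied by more than $1+\alpha$. Before the update, this weight lies in $[1,\Lambda_0]$. The stage therefore has at most
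\[
1+|J|\Big(1+\frac{\log\Lambda_0}{\log(1+\alpha)}\Big)\le1+C_\rho|J|\log M
\]
iterations.

\emph{Step 4: stages with $J\neq\emptyset$.} If $i\in J$, then $R/\Lambda\le|z_i|\le4\kappa^3R$ by \eqref{eq:Gamma}. The value of $R$ at least halves from one stage to the next. So each $i\in S$ belongs to $J$ in at most $1+\log_2(4\kappa^3\Lambda)$ stages. These stages contain at most $C_\rho s\log^2M$ iterations in total.

\emph{Step 5: stages with $J=\emptyset$.} Such a stage has one iteration, and in it $f_F(x')\le\sqrt{\cE\Sigma}\le\sqrt{M+1}\,\Gamma$. Let $\tau=\max_{i\in S\setminus F}|z_i|$, with $\tau=0$ if this set is empty. Then $\tau<R/\Lambda$ and $\Gamma\le s\tau+\zeta$. By \eqref{eq:res2}, the next value $R'$ of $R$ satisfies
\[
R'\le7\kappa(M+1)^{3/2}\max\{\tau,\zeta\}\le\Lambda\max\{\tau,\zeta\}.
\]
Either $R'\le\Lambda\zeta$, which happens at most once, or $\Lambda|z_i|\in[R',R)$ for some $i\in S$. The intervals $[R',R)$ of different stages are disjoint. So there are at most $s+1$ stages of this kind.
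\end{proof}

\section{Unrolling}\label{sec:unroll}

\subsection{The class of neural networks}\label{sec:class}

As in \cite{nestanets}, a network with $L$ layers is a map
\[
\cN=A^{(L)}\circ\sigma^{(L-1)}\circ A^{(L-1)}\circ\cdots\circ\sigma^{(1)}\circ A^{(1)}.
\]
Each $A^{(l)}$ is complex affine. Each $\sigma^{(l)}$ applies a scalar function to a fixed subset of the components and leaves the others unchanged. The width is the largest dimension of a layer. We use the scalar functions
\[
\varrho_1(z)=|z|^2,\qquad
\varrho_2(z)=\sqrt{|z|},\qquad
\varrho_3(z)=\frac1{\max\{1,|z|\}},\qquad
\varrho_4(z)=\begin{cases}1,&\operatorname{Re}z\ge0,\\0,&\operatorname{Re}z<0.\end{cases}
\]
For Theorem~\ref{thm:exact} only, we also use $\varrho_5(z)=1/z$, with $\varrho_5(0)=0$. All five are defined on the whole of $\C$, so a network returns a vector on every input.

Call an operation \emph{elementary} if it can be performed with $O(1)$ layers of width $O(M)$, with absolute constants. The identity
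\[
z\overline{w}=\frac14\sum_{l=0}^3\mathrm i^l\,|z+\mathrm i^lw|^2
\]
provides conjugation and multiplication. Consequently, the following operations on $O(M)$ numbers are elementary:
\begin{itemize}
\item fixed affine maps, entrywise products, moduli, Euclidean norms, comparisons and $\clip$;
\item applying a stored matrix with $O(M)$ entries, or its adjoint, to a vector, and adding a rank-one matrix to it;
\item selecting one of two vectors $v,v'$ by a bit $p$, as $pv+(1-p)v'$;
\item keeping only the first nonzero entry of $p\in\{0,1\}^M$, as $p_i\,\varrho_4(-\sum_{l<i}p_l)$.
\end{itemize}

\subsection{Unrolling the splitting algorithm}

A network has no indirect addressing, so we first need a way to read and write the promoted coordinates. Let $P=\lfloor6D\rfloor$, let $\delta_i$ be the $i$th standard basis vector, and let $\one_F$ be the indicator vector of $F$. A \emph{list} for a set $F$ with $|F|\le P$ is a matrix $E\in\{0,1\}^{M\times P}$ whose first $|F|$ columns are the vectors $\delta_i$, $i\in F$, and whose other columns vanish. It has too many entries to store. We compress it with the polynomial code of Kautz and Singleton \cite{kautz}.

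\begin{lemma}\label{lem:list}
There is a fixed matrix $\Phi$ with $M$ columns such that, for every list $E$, the matrix $Y=\Phi E$ has $O(M)$ entries. Given $Y$ and $\one_F$, multiplication by $E$ or by $E^*$ is elementary.
\end{lemma}

\begin{proof}
By Bertrand's postulate there is a prime $q$ with $12M^{1/3}<q\le26M^{1/3}$. Assign to the indices $i\in[M]$ distinct polynomials $\phi_i$ of degree at most $2$ over $\mathbb F_q$. Let column $i$ of $\Phi\in\{0,1\}^{q^2\times M}$ be the indicator of the graph of $\phi_i$. Each column has $q$ ones, and two columns share at most two of them. The matrix $Y$ has $q^2P=O(M)$ entries.

Let $\pi\in\{0,1\}^{q^2}$ mark the rows of $Y$ whose sum is at most $1$. Then $Y^*\diag(\pi)Y=\diag(Y^*\pi)$. The first $|F|$ entries of $Y^*\pi$ are at least $q-2P\ge1$. Also, $\Phi\diag(\one_F)=\Phi EE^*=YE^*$. Hence
\[
E^*=\diag\big(\varrho_3(Y^*\pi)\big)\,Y^*\diag(\pi)\,\Phi\diag(\one_F).
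\]
Computing $\pi$ is elementary, and so is applying each factor or its adjoint.
\end{proof}

\begin{lemma}\label{lem:iteration}
There is an elementary operation that carries out one iteration of Algorithm~\ref{alg:DR} in every run with at most $P$ promotions.
\end{lemma}

\begin{proof}
Let $\vartheta=\mu^{-1}-1$ and
\[
H_F=B^*T_F^{-1}B=H-\vartheta W\diag(\one_F)W^*,\qquad G=W^*H^{-1}W.
\]
The matrix $H_F\succeq WW^*$ is positive definite. Let $E$ list $F$ in order of promotion. Besides $y,z^0,\omega,\bar x,\Theta$ and $\one_F$, we store three objects. These are $Y=\Phi E$, the basis vector $\iota\in\{0,1\}^P$ of the first unused column of $E$, and a matrix $Z\in\C^{P\times P}$. The matrix $Z$ vanishes outside its leading $|F|\times|F|$ block and satisfies
\begin{equation}\label{eq:woodbury}
H_F^{-1}=H^{-1}+H^{-1}WEZE^*W^*H^{-1}.
\end{equation}
Initially $Y=0$ and $Z=0$. The whole state has $O(M)$ entries.

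The diagonals of $T$ and $T^{-1}$ are affine in $\one_F$, and $R$ is a fixed parameter. By \eqref{eq:woodbury} and Lemma~\ref{lem:list}, a splitting step is therefore elementary.

Now consider a promotion. The vector $\delta_i$ is obtained by comparisons and by keeping the first nonzero entry. The new list is $E'=E+\delta_i\iota^*$, so $Y'=Y+(\Phi\delta_i)\iota^*$. Put $a=\iota+ZE^*G\delta_i$. By \eqref{eq:woodbury}, $H_F^{-1}W\delta_i=H^{-1}WE'a$. The Sherman--Morrison formula then shows that \eqref{eq:woodbury} holds for $F\cup\{i\}$ with $E'$ and
\[
Z'=Z+\frac{\vartheta}{1-\vartheta\,\delta_i^*W^*H_F^{-1}W\delta_i}\,aa^*.
\]
Since $i\notin F$, we have $H_F\succeq\mu^{-1}W\delta_i\delta_i^*W^*$, and so $\delta_i^*W^*H_F^{-1}W\delta_i\le\mu$. The denominator is thus at least $1-\vartheta\mu=\mu$, and $\varrho_3$ inverts it after a fixed rescaling. Finally, we add $\delta_i$ to $\one_F$, shift $\iota$ by one place and set $\omega_i$ to zero. All these steps are elementary.

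The network evaluates both branches and selects the correct one.
\end{proof}

\begin{theorem}[Unrolled restarts]\label{thm:unroll}
Fix $\epsilon_0$ and $K$. There is a network $(y,x_0^\star)\mapsto x_K^\star$ of width at most $CM$, with at most $C\kappa DK$ layers, for which Theorem~\ref{thm:restart} holds. On every input it satisfies $f(x_K^\star)\le f(x_0^\star)$.
\end{theorem}

\begin{proof}
For each restart, compose $\lceil150\kappa D\rceil$ copies of the network in Lemma~\ref{lem:iteration}, carrying $x_{l-1}^\star$ along. The initialization, the final division, the evaluation of $f$ and the selection are elementary. The result agrees with Algorithm~\ref{alg:restart}, except possibly for the value of $\tilde x$ in calls with more than $6D$ promotions. Theorem~\ref{thm:restart} allows this.
\end{proof}

\subsection{Unrolling the reweighting algorithm}

\begin{theorem}[Unrolled reweighting]\label{thm:unrollskip}
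There is a network $y\mapsto(x^\circ,\res(x^\circ))$ of width at most $C(M^2+N^4)$, with at most $C_\rho s\log^3M$ layers, such that $\res(x^\circ)\le\Lambda\zeta$ whenever $y=Ax+e$.
\end{theorem}

\begin{proof}
The entries of a vector in $\C^M$ can be ranked by modulus using $O(M^2)$ parallel comparisons, with ties broken by index. Hence $\res$ takes $O(1)$ layers. With $\varrho_5$ available, so does every part of an iteration of Algorithm~\ref{alg:skip} other than solving the normal equations. Their matrix $X\in\C^{N\times N}$ is a fixed linear function of the vector with entries $1/d_i$ on $\mathcal I$ and $0$ elsewhere.

We invert $X$ by Csanky's method \cite{csanky}. Repeated doubling gives $X,X^2,\dots,X^N$ in $O(\log M)$ rounds, each with at most $N$ matrix products. A round takes $O(1)$ layers of width $O(N^4)$. Write $\det(tI-X)=t^N+c_1t^{N-1}+\dots+c_N$. Newton's identities read
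\[
c_l+\frac1l\sum_{j=1}^{l-1}\operatorname{tr}(X^{l-j})\,c_j=-\frac1l\operatorname{tr}(X^l),\qquad l=1,\dots,N.
\]
This system has a matrix $I-V$ with $V$ strictly lower triangular. Its inverse $\prod_{0\le j\le\log_2N}(I+V^{2^j})$ takes $O(\log M)$ further rounds. By the Cayley--Hamilton theorem,
\[
X^{-1}=-\varrho_5(c_N)\big(X^{N-1}+c_1X^{N-2}+\dots+c_{N-1}I\big)
\]
whenever $X$ is invertible.

One iteration thus takes $O(\log M)$ layers. Unroll as many iterations as the bound in Theorem~\ref{thm:skip}. The network follows the algorithm until $\res(x^\circ)\le\Lambda\zeta$. From then on, the acceptance test prevents $\res(x^\circ)$ from increasing, whatever vectors $x'$ are computed.
\end{proof}

\section{Final arguments}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the network of Theorem~\ref{thm:unroll} with
\[
x_0^\star=0,\qquad\epsilon_0=\sqrt{s\beta},\qquad K=k+\lceil\log_2(\kappa\sqrt\beta)\rceil.
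\]
Follow it by the projection $v\mapsto\varrho_3(\ltwo{v})\,v$ onto the unit ball. The width and depth are as claimed.

Let $\ltwo{x}\le1$. If $\zeta>\epsilon_0$, then $\CS(x,e)>1/2$ by \eqref{eq:convert}. The error is at most $2$, so the claim holds. Suppose that $\zeta\le\epsilon_0$. We have $\snm{x}\le\sqrt s\ltwo{W^*x}+\sigma_s(W^*x)_{\ell^1}\le\epsilon_0+\zeta$, so Theorem~\ref{thm:restart} applies. The projection does not increase the distance to $x$. By \eqref{eq:convert},
\[
\ltwo{x-\cN(y)}\le\kappa\sqrt\beta\,2^{-K}+\frac{3\kappa\zeta}{\sqrt s}\le2^{-k}+6\kappa\cdot\CS(x,e).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
First apply the network of Theorem~\ref{thm:unrollskip}, and set $\epsilon=2\res(x^\circ)\le2\Lambda\zeta$. If $\epsilon=0$, select $x^\circ$ as the output. Otherwise, apply the network of Theorem~\ref{thm:unroll}, with $\epsilon_0=1$ and $K=\lceil\log_2(2\Lambda)\rceil$, to $(y/\epsilon,x^\circ/\epsilon)$, and multiply the result by $\epsilon$. The width and depth are as claimed.

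Suppose that $\epsilon>0$ and $\epsilon\ge\zeta$. By \eqref{eq:res1}, $\snm{x-x^\circ}\le\kappa(\epsilon+2\zeta)$. Theorem~\ref{thm:restart}, applied to the signal $x/\epsilon$ and the noise $e/\epsilon$, gives
\[
\snm{x-\cN(y)}\le\kappa(2^{-K}\epsilon+3\zeta)\le4\kappa\zeta.
\]
In all other cases $\res(x^\circ)\le\zeta$. Then \eqref{eq:res1} gives $f(\cN(y))\le f(x^\circ)\le f(x)+4\kappa\zeta$. By Lemma~\ref{lem:sharp}, $\snm{x-\cN(y)}\le\kappa(4\kappa+2)\zeta\le5\kappa^2\zeta$. In either case the result follows from \eqref{eq:convert}.
\end{proof}

For the lower bound we use Kashin's theorem \cite{kashin}. It provides an absolute constant $c'>0$ and, for every $n$, a subspace of $\mathbb R^n$ of dimension $\lfloor n/2\rfloor$ on which $\lone{v}\ge c'\sqrt n\ltwo{v}$. By considering real and imaginary parts, the same holds on its complex span with constant $c'/\sqrt2$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
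Let $p=5Q+2\le7cD$, $n=4Q+2$ and $M'=M-p-1$. We take $c\le1/32$, so that $M'\ge3M/4$ and $p\le M'/2$. By Kashin's theorem there is a unitary matrix $(J\ J_\perp)$ of order $M'$, where $J$ has $p$ columns and
\[
\lone{Jv}\ge c_0\sqrt M\ltwo{v},\qquad v\in\C^p,
\]
for an absolute constant $c_0>0$. Set $\nu=4M/s$ and $\tau=\min\{p^{-1/2},\chi\sqrt s/p\}$.

\emph{Step 1: a family of instances.} Let $a_j,b_j$, $|j|\le Q$, be $n$ orthonormal vectors in $\C^p$, with $a_0=\delta_1$ and $b_0=\delta_2$. For $\varsigma\in\{\pm1\}$, define a unitary matrix $U$ by
\[
Ua_j=a_{j+1},\quad Ub_j=b_{j+1}\quad(j<Q),\qquad
Ua_Q=\varsigma b_{-Q},\qquad Ub_Q=-\varsigma a_{-Q},
\]
and by $U=-I$ on the orthogonal complement of these vectors. On their span $U^n=-I$, and so $(I-U)^{-1}=\frac12\sum_{l=0}^{n-1}U^l$ there. With $w=2(I-U)^{-1}a_0$, this gives
\begin{equation}\label{eq:U}
\|(I-U)^{-1}\|\le\frac n2,\qquad
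\ltwo{(I-U^*)^{-1}b_0}=\frac{\sqrt n}2,\qquad
\ltwo{w}=\sqrt n,\qquad b_0^*w=\varsigma.
\end{equation}
Write a vector in $\C^M$ as $(\xi,v,v')\in\C\times\C^p\times\C^{M'}$. Put $\tilde v=J^*v'$ and
\[
r_\pm=\tfrac12\big((v+\tilde v)\pm U(v-\tilde v)\big),\qquad
A(\xi,v,v')=\sqrt\nu\,\Big(r_-,\ \frac{\tau\xi-b_0^*r_+}{\sqrt{1+\tau^2}},\ J_\perp^*v'\Big).
\]
By the parallelogram law, $(v,\tilde v)\mapsto(r_-,r_+)$ is unitary. Hence $A$ has $M-p=m$ rows and $AA^*=\nu I$.

Let $x=\frac12(\varsigma,\tau w,0)$. Then $\ltwo{x}\le1$ and $\sigma_s(x)_{\ell^1}\le\tau p\le\chi\sqrt s$, which proves (ii). For this vector, $r_-=\tau a_0/2$ and $r_+=\tau(w-a_0)/2$. Therefore
\[
y=Ax=\sqrt\nu\,(\tau\delta_1/2,0,0)
\]
is the same for every instance in the family.

\emph{Step 2: the rNSP.} Let $h=(\xi,v,v')\in\ker A$. Then $v'=J\tilde v$ and
\[
v=-(I-U)^{-1}(I+U)\tilde v,\qquad
\tau\xi=b_0^*(v+\tilde v)=-2b_0^*(I-U)^{-1}U\tilde v.
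\]
By \eqref{eq:U}, and since $n\le p\le\sqrt p/\tau$,
\[
\ltwo{h}\le\Big(\frac{\sqrt p}\tau+p+1\Big)\ltwo{\tilde v}\le\frac{3\sqrt p}{\tau}\cdot\frac{\lone{h}}{c_0\sqrt M}.
\]
The bound $p\le7cD$ gives
\[
\frac{\sqrt p}\tau=\max\Big\{p,\frac{p^{3/2}}{\chi\sqrt s}\Big\}
\le\max\Big\{7c,\frac{(7c)^{3/2}}\chi\Big\}\sqrt{\frac Ms}.
\]
Choose $c$ so that the last maximum is at most $c_0\rho/6$. Then $\ltwo{h}\le\rho\lone{h}/(2\sqrt s)$. For $|S|\le s$ we use $\lone{h_S}\le\sqrt s\ltwo{h_S}$ and rearrange, which gives $\ltwo{h_S}\le\rho\lone{h_{S^c}}/\sqrt s$.

A general $u\in\C^M$ is a sum $h+h'$ with $h\in\ker A$ and $\ltwo{h'}=\ltwo{Au}/\sqrt\nu$. Hence
\[
\ltwo{u_S}\le\frac\rho{\sqrt s}\lone{u_{S^c}}+\big(1+\sqrt{M/s}\big)\ltwo{h'}
\le\frac\rho{\sqrt s}\lone{u_{S^c}}+\ltwo{Au}.
\]
This proves (i).

\emph{Step 3: the adversary.} We have $A=A_1+A_2UA_3$, where $A_1,A_2,A_3$ are common to all instances. So a product with $A$ or $A^*$ is determined by one product with $U$ or $U^*$. Run the method on $y$. We may assume that it makes exactly $Q$ products.

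When the $t$th product requires $Uv_t$ or $U^*v_t$, choose $a_{\pm t},b_{\pm t}$ orthonormal, and orthogonal to $v_1,\dots,v_t$ and to all $a_j,b_j$ chosen earlier. This is possible because $p=n+Q$. At the end of the run, $v_t$ is orthogonal to all $a_j,b_j$ with $|j|\ge t$. Consequently,
\[
U^{\pm1}v_t=-v_t+\sum_{|j|<t}\Big((a_j^*v_t)(a_j+a_{j\pm1})+(b_j^*v_t)(b_j+b_{j\pm1})\Big).
\]
The right-hand side uses only vectors that have been chosen by time $t$, so we can give it as the answer. It does not depend on $\varsigma$. The method therefore returns the same vector for $\varsigma=1$ and $\varsigma=-1$. The first coordinates of the two signals differ by $1$, so (iii) holds for at least one of them.
\end{proof}

\section{Conclusions}\label{sec:concl}

Under the rNSP, networks of linear width can solve analysis-sparse inverse problems with $O(\min\{M^{1/3},\sqrt{M/s}\})$ layers per digit. At fixed accuracy, this is also the exact order of the number of matrix-vector products that a deterministic method needs. With polynomial width, the depth need not depend on the accuracy at all.

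Several questions remain. First, we do not know whether the depth in Theorem~\ref{thm:exact} can be achieved with linear width. Second, promotions are discrete decisions, and it would be useful to obtain Theorem~\ref{thm:main} with continuous activations and a Lipschitz bound. Third, the matrices in Theorem~\ref{thm:lower} are nearly square, so better bounds in terms of $m$ may hold for strongly undersampled problems. Finally, our results are worst-case bounds in exact arithmetic. We have not tested whether promotions speed up the Douglas--Rachford method on practical imaging problems.

\end{document}
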